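# The Cost of Alternation: Limits of Frequency and Learning-Rate Adaptation in Semi-supervised Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised split federated learning alternates between gradient steps on a server's labeled loss and on the clients' unlabeled loss. The SemiSFL system adapts the length of the server phase, but its convergence bound contains a term that never vanishes. We determine how much any such adaptation can achieve, for plain gradient steps with full participation on smooth nonconvex losses with bounded gradients. We construct instances on which every schedule needs $\Omega(\epsilon^{-3})$ iterations of each kind to reach gradient norm $\epsilon$. The phase lengths and the nonnegative learning rates may be unbounded and chosen with full knowledge of the losses. For $L$-smooth losses with gradient bound $G$ and initial gap $\Delta\le G^2/L$, the optimal number of rounds is $\Theta(LG\Delta/\epsilon^3)$ for small $\epsilon$. With $\rho$-Lipschitz Hessians and any fixed gap, it is
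$$\Theta\big(G\sqrt\rho\,\Delta\,\epsilon^{-5/2}+\zeta\min\{L,\sqrt{\rho\zeta}\}\,\Delta\,\epsilon^{-3}\big)$$
for small $\epsilon$, where $\zeta\le G$ bounds the heterogeneity of the bottom-model gradients only. With exact gradients, one fixed schedule is optimal in rounds, server iterations and feature exchanges simultaneously.

## I. Introduction

Split Federated Learning (SFL) [2] lets small devices train a large model. Each client holds a bottom model, and a Parameter Server (PS) holds the top model. When only the PS has labels, training commonly alternates between a supervised phase on the PS and an unsupervised phase with the clients [3]. Xu *et al.* [1] bring this design to SFL in their SemiSFL system. Each round has $K_s$ supervised iterations and $K_u$ cross-entity iterations, and every cross-entity iteration requires an exchange of features.

However, the two phases descend different losses, and each can undo the other. For the total loss $F$ with initial gap $\Delta$, Theorem 1 of [1] states that after $H$ rounds with initial learning rate $\eta_1$,
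$$\min_{h,k}\ \mathbb E\|\nabla F(w^{h,k})\|^2\le \frac{2\Delta}{\eta_1HK_s}+\Phi .$$
Here $\Phi$ is at least the squared bound on the unsupervised gradients. The authors conclude that a large $K_s$ helps early in training and a small one helps late. They therefore fix $K_u$ and adjust $K_s$, the *global updating frequency*, from observed losses. This raises the question of how well the best adjustment rule could do.

Existing lower bounds do not answer it. Those for shuffled and sequential training mainly treat constant learning rates on convex or Polyak–Łojasiewicz objectives [4]–[6]. The nonconvex case is listed as open in [6] and in a recent survey [7]. Oracle lower bounds with exact gradients give only $\epsilon^{-2}$ [8], which gradient descent on $F$ attains.

We instead bound the set of all models that alternate training can reach. The instance is fixed first, so the bound applies to every rule for choosing frequencies and learning rates. Our contributions are the following.

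- We prove lower bounds on the numbers of supervised iterations, cross-entity iterations and rounds. They hold for arbitrary phase lengths and arbitrary nonnegative learning rates, in the parameter range (7) below.
- We match all three bounds with one fixed schedule using exact gradients. In the same range, adapting $K_s$ for a given $K_u$ improves the worst-case number of rounds by at most a constant factor over $K_s=K_u$.
- We identify when longer phases help in this range. Under smoothness alone they do not. With Lipschitz Hessians they save rounds, by a factor limited by the accuracy and by the heterogeneity of the bottom model. They do not reduce the order of the number of feature exchanges.

## II. Background and Motivation

### A. Semi-supervised Split Federated Learning

Write the model as $w=(w_{\rm top},w_{\rm bot})$. As in the analysis of [1], the PS has a fixed loss $f_s$, client $i\in[N]$ has a fixed loss $f_{u,i}$, and
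$$F=f_s+f_u,\qquad f_u=\frac1N\sum_{i=1}^N f_{u,i}.$$
Training starts at $w^0$. Round $h$ begins with $K_s^h\ge0$ *supervised iterations*
$$w\leftarrow w-\eta\nabla f_s(w).$$
Each client then receives a copy $w_{{\rm bot},i}$ of the bottom model. With $w_i=(w_{\rm top},w_{{\rm bot},i})$, the system performs $K_u^h\ge0$ *cross-entity iterations*
$$w_{\rm top}\leftarrow w_{\rm top}-\frac\eta N\sum_i\nabla_{\rm top}f_{u,i}(w_i),\qquad
w_{{\rm bot},i}\leftarrow w_{{\rm bot},i}-\eta\nabla_{\rm bot}f_{u,i}(w_i).$$
The round ends by averaging the bottom models.

A *run* is any finite sequence of rounds in which every iteration has its own learning rate $\eta\in[0,\infty)$. We write $H$ for its number of rounds, and set $n_s=\sum_hK_s^h$ and $n_u=\sum_hK_u^h$.

A run is *$\epsilon$-successful* if some affine combination $\hat w$ of its global and local models satisfies $\|\nabla F(\hat w)\|\le\epsilon$. The output may thus be the best iterate or a moving average. Every realization of an adaptive or randomized rule is a run.

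### B. Motivation for the Construction

We first describe the idea informally. The two losses pull a coordinate $x$ in opposite directions with a large force $g$. Near the axis $x=0$, their sum has only a small slope $\delta$ in a second coordinate $y$. We measure progress by a concave function $V(x,y)$ and make the opposing forces nearly tangent to its level curves.

A short step of length $\xi$ then increases $gV$ by at most about
$$\xi\,(\delta-\xi-x^2-Z),$$
up to constants in each term, where $Z$ measures how far the bottom models have drifted apart. A useful step must be short, which forces many iterations. It must also start near the axis and before the clients drift, which forces many rounds. Long steps do not help, because a tangent line does not enter the interior of a convex set.

This gives one barrier that is expensive to cross. If several barriers were placed in a row, a long step might jump over them. We therefore reuse a single barrier. A chain of further coordinates must be activated in order, and consecutive coordinates can be activated only on opposite sides of it.

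## III. Instance Design

The normalized instance has parameters
$$g\ge1000,\qquad 0<\delta\le\delta_0,\qquad 0\le\nu\le g,\qquad 2\le T\le g^2/\delta^2,\tag{1}$$
where $T$ is an integer and $\delta_0$ is an absolute constant fixed below. The top model is $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^T$, the bottom model is $v\in\mathbb R$, and $w^0=0$.

Fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. Let $S(t)=\int_{-\infty}^t\sigma$. The construction has four parts.

**(1) Progress measure.** Define
$$\phi(x)=\sqrt{1+x^2}-1,\qquad \tau(x)=\phi'(x)=\frac{x}{\sqrt{1+x^2}},\qquad V=y-\frac{\phi(x)}g .$$
We have $\phi(x)\ge|x|-1$ and $\tau'=(1-\tau^2)^{3/2}$, so $0\le1-\tau'\le\frac32\tau^2$. Also define
$$m(y)=\int_0^y e^{t/g}\,\sigma(t+1)\,\sigma(9-t)\,dt .$$
This function satisfies
$$-1\le m\le18,\quad 0\le m'\le2,\quad m'\le1\text{ on }(-\infty,0],\quad m'=1+\frac mg\ge1\text{ on }[0,8].\tag{2}$$

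**(2) Activation chain.** For $j\in[T]$, let
$$\big(p_j(V),\,o_j(V)\big)=\begin{cases}\big(1-\sigma(V/9),\ \sigma(4-V)\big),&j\text{ odd},\\ \big(\sigma(V/9),\ \sigma(V-5)\big),&j\text{ even}.\end{cases}$$
The function $o_j$ opens coordinate $j$ on one side of the barrier $4\le V\le5$, and $p_j$ draws the model to that side. Put
$$d_j(V,t)=\sigma(2-t)\Big[p_j(V)+o_j(V)\,\sigma\Big(\frac{t+2}4\Big)\Big],\qquad
\Gamma_j(z)=1-\sigma\Big(\sum_{k<j}\sigma(3-z_k)\Big),$$
$$Q(t)=\int_t^\infty\sigma(r^2)\,\sigma(4-r)\,dr,\qquad
D(V,z)=A\sum_{j=1}^TQ(z_j)-\sum_{j=1}^T\Gamma_j(z)\,d_j(V,z_j),$$
where $A=1+\sup|\partial_td_j|$. The suprema here and below range over $j$, $V$ and $t$. Set
$$c_1=\tfrac19\min\Big\{1,\min_{[1/9,\,8/9]}\sigma'\Big\},\qquad \lambda=2\delta\,\big(1+\sup|\partial_Vd_j|\big).$$
Choose $\delta_0$ so that $\delta\le\delta_0$ implies $\delta\le c_1/8$ and $\lambda\le10^{-3}$.

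**(3) Server and client losses.** The opposing part and the common part of the losses are
$$U=gx+\tau(x)m(y),$$
$$P=6\phi(x)+2\tau(x)^2m(y)+3S(y-7)+\delta S\big(3-y-\phi(x)\big)+\delta D(V,z).$$
For $N\ge2$, give $\lfloor N/2\rfloor$ clients the sign $\chi_i=1$ and equally many the sign $\chi_i=-1$. A remaining client gets $\chi_i=0$. With $\kappa=\min\{1,\nu\}/40$, set
$$f_s=P+U,\qquad f_{u,i}=P-U+\chi_i\big(\nu v-\kappa\,m(y)\,\tau(v)\big).\tag{3}$$
Then $F=2P$. From now on $\phi,\tau,\tau'$ are evaluated at $x$, and $m,m'$ at $y$, unless another argument is shown. Differentiation gives
$$\begin{aligned}
P_x&=\beta\tau,\qquad \beta=6+4\tau'm-\delta\sigma(3-y-\phi)-\delta D_V/g,\\
P_y&=2\tau^2m'+3\sigma(y-7)-\delta\sigma(3-y-\phi)+\delta D_V .
\end{aligned}\tag{4}$$

**(4) Training dynamics.** Supervised iterations leave $v$ unchanged. Suppose a cross-entity phase starts at $v=0$. Since $\tau'$ is even, the bottom models have the form $v_i=-\chi_iZ$ throughout that phase. The number $Z$ starts at $0$ and obeys
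$$Z^+=Z+\eta\big(\nu-\kappa m\,\tau'(Z)\big)\ge Z+\eta\nu/2,\tag{5}$$
where $+$ marks the value after an iteration. Averaging restores $v=0$, so this description holds in every round.

Let $\omega=1$ and $Z=0$ in a supervised iteration, and $\omega=-1$ in a cross-entity iteration. Every iteration then has $z^+=z-\eta\delta\nabla_zD$ and
$$\begin{aligned}
x^+&=x-\eta X,& X&=\omega(g+\tau'm)+\beta\tau,\\
y^+&=y-\eta Y,& Y&=\omega\tau m'+P_y+q,
\end{aligned}\qquad q=\frac{2\lfloor N/2\rfloor}{N}\,\kappa\,m'\,\tau(Z)\ge0 .\tag{6}$$

## IV. Complexity of Alternate Training

### A. Convergence Analysis

We use the following assumptions.

**Assumption 1** (Smoothness and gap). The losses $f_s$ and $f_{u,i}$ have $L$-Lipschitz gradients, and $F(w^0)-\inf F\le\Delta$.

**Assumption 2** (Bounded gradients). $\|\nabla f_s\|\le G$ and $\|\nabla f_{u,i}\|\le G$ everywhere.

**Assumption 3** (Lipschitz Hessians). The losses $f_s$ and $f_{u,i}$ have $\rho$-Lipschitz Hessians, where $\rho\in(0,\infty]$. The value $\rho=\infty$ means that nothing is assumed.

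**Assumption 4** (Bottom-model heterogeneity). $\|\nabla_{\rm bot}f_{u,i}-\nabla_{\rm bot}f_u\|\le\zeta$ everywhere, where $0\le\zeta\le G$.

The first two are the assumptions of [1], with exact gradients and a common gradient bound. The last two describe more favorable problems. All our bounds use the *curvature at gradient scale $r$*,
$$L_r=\min\{L,\sqrt{\rho r}\},$$
with $L_r=L$ when $\rho=\infty$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, and suppose*
$$0<\epsilon\le\frac GC,\qquad \frac{C\epsilon^2L_G}{L_\epsilon^2}\le\Delta\le\frac{G^2}{L_\epsilon}.\tag{7}$$

*(a) There is an instance satisfying Assumptions 1–4 on which every $\epsilon$-successful run has*
$$\min\{n_s,n_u\}\ge c\,\frac{GL_G\,\Delta}{\epsilon^3}.$$

*(b) There is an instance satisfying Assumptions 1–4 on which every $\epsilon$-successful run has*
$$H\ge c\,\frac{(\zeta L_\zeta+GL_\epsilon)\,\Delta}{\epsilon^3}.$$

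*In both instances the losses are $C^\infty$ and $F$ is also $L$-smooth.*

The proof is in Appendix A. For finite $\rho$, condition (7) holds for all sufficiently small $\epsilon$. For $\rho=\infty$, it holds for all sufficiently small $\epsilon$ provided $L\Delta\le G^2$.

Part (a) shows that unlimited server computation cannot replace feature exchanges. Part (b) holds even when both kinds of iteration are free.

### B. Optimal Updating Frequency

For an integer $K\ge1$, define
$$\Lambda_K=\frac{GL_G}K+\zeta L_\zeta+GL_\epsilon .$$
The *balanced schedule* uses a constant learning rate and $K_s^h=K_u^h=K$, except that the first supervised phase has $\lceil K/2\rceil$ iterations. Its *checkpoints* are $w^0$ and, in each later round, the model after $\lfloor K/2\rfloor$ supervised iterations. Observing the model in the middle of a phase is the idea of Strang splitting [9].

**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. Suppose Assumptions 1–4 hold and $0<\epsilon\le G$. The balanced schedule with $\eta=c_2\epsilon/(K\Lambda_K)$ has a checkpoint with $\|\nabla F\|\le\epsilon$ within*
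$$1+\frac{2\Lambda_K\Delta}{c_2\,\epsilon^3}$$
*rounds.*

The proof is in Appendix B. Define the *optimal cost* in a resource as the supremum, over instances, of the least amount used by an $\epsilon$-successful run.

**Corollary 1.** *Suppose $N\ge2$ and (7) holds.*

*(i) The bounds of Theorem 1 give the optimal costs in $n_s$, $n_u$ and $H$ up to absolute constants. The balanced schedule attains all three with*
$$K^*=\Big\lceil\frac{GL_G}{\zeta L_\zeta+GL_\epsilon}\Big\rceil .$$

*(ii) If $K_u^h=K$ is prescribed, while $K_s^h$ and all learning rates are free, the optimal number of rounds is $\Theta(\Lambda_K\Delta/\epsilon^3)$. The balanced schedule attains it.*

*Proof:* Condition (7) gives $GL_\epsilon\Delta/\epsilon^3\ge1$, so the additive $1$ in Theorem 2 is harmless. For (i), note that $\Lambda_{K^*}\le2(\zeta L_\zeta+GL_\epsilon)$ and $K^*\Lambda_{K^*}\le4GL_G$. For (ii), use $H=n_u/K$ in Theorem 1(a), and take the larger of that bound and Theorem 1(b). ∎

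## V. Evaluation of the Bounds

### A. Three Regimes

Table I lists the optimal costs as $\epsilon\to0$ with the other parameters fixed.

**Table I. Optimal costs, up to absolute constants.**

| Setting | Iterations of each kind | Rounds | $K^*$ |
|---|---|---|---|
| $\rho=\infty$, $L\Delta\le G^2$ | $GL\Delta/\epsilon^3$ | $GL\Delta/\epsilon^3$ | $1$ |
| $\rho<\infty$, $\zeta=0$ | $GL_G\Delta/\epsilon^3$ | $G\sqrt\rho\,\Delta/\epsilon^{5/2}$ | $L_G/\sqrt{\rho\epsilon}$ |
| $\rho<\infty$, $\zeta>0$ | $GL_G\Delta/\epsilon^3$ | $\zeta L_\zeta\Delta/\epsilon^3$ | $GL_G/(\zeta L_\zeta)$ |

The first row is the setting of [1] with exact gradients, since the upper bound there does not use Assumption 4. For large $H$, the best possible guarantee on $\|\nabla F\|^2$ is $\Theta((LG\Delta/H)^{2/3})$. Thus the constant term $\Phi$ can be removed, but no valid bound can tend to zero as $K_s$ grows with $H$ fixed.

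The other rows show the role of the split. Heterogeneity of the top-model gradients does not appear, because the top model is synchronized at every iteration. Any fixed positive bound on bottom-model heterogeneity raises the round exponent from $5/2$ to $3$.

### B. Comparison with Joint Updates

Suppose the PS instead adds the supervised and unsupervised gradients at the same model, and aggregates after each step. This is gradient descent on $F$, which is $4L_G$-smooth by Lemma 6. It needs $O(L_G\Delta/\epsilon^2)$ feature exchanges. On the instance of Theorem 1(a), every alternating schedule needs $\Omega(G/\epsilon)$ times as many.

### C. Scope

These are worst-case statements about stationarity, and they do not contradict the gains in test accuracy reported in [1]. The individual hard losses contain linear terms, which the assumptions of [1] permit.

Theorem 1 does not cover momentum, negative learning rates, separate rates for the two submodels, or client selection. Theorem 2 does not cover gradient noise. If $\rho=\infty$ and $L\Delta>G^2$, applying Theorem 1 with the smaller gap $G^2/L$ gives $\Omega(G^3/\epsilon^3)$. The exponent is then still tight, but we do not determine the dependence on $\Delta$.

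## VI. Related Work

### A. Split and Semi-supervised Federated Learning

Diao *et al.* [3] use alternate training with labels on the server, and Xu *et al.* [1] combine it with model splitting and frequency adaptation. Han *et al.* [10] prove convergence upper bounds for supervised SFL on heterogeneous data. Glasgow *et al.* [11] give sharp lower bounds for federated averaging on convex losses.

### B. Incremental and Sequential Training

The rate $O(\epsilon^{-3})$ is known for nonconvex incremental and shuffled gradient methods [12], [13] and for sequential federated learning with exact local gradients [6]. We do not claim that upper rate as new.

The closest lower bounds are those of Safran and Shamir [4], Cha *et al.* [5], and Li and Lyu [6]. Cha *et al.* allow arbitrary permutations, and Li and Lyu allow several local steps. These results use constant learning rates and convexity or a Polyak–Łojasiewicz condition. Drori and Shamir [14] prove nonconvex lower bounds for stochastic gradient descent.

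With $\nu=0$, our runs are arbitrary sequences of gradient steps on two functions. Theorem 1 therefore shows that the exponent $3$ is optimal for two components under every ordering and every nonnegative learning-rate rule. This settles the dependence on $\epsilon$ in the two-component case of the question recorded in [6], [7]. We do not address the dependence on the number of components.

### C. Chains and Splitting Methods

We borrow the activation of coordinates in order from Carmon *et al.* [8]. Our gates $\Gamma_j$ follow the smooth gates of Arjevani *et al.* [15]. Arjevani and Shamir [16] assign odd and even links of a chain to different machines, whereas we assign them to two regions of parameter space.

The bias caused by finite steps is known as implicit gradient regularization [17]. Cancellation by symmetry goes back to Strang [9] and is used for data orderings in [18], [19]. The exponent $5/2$ parallels the theorem that splitting methods with positive coefficients have order at most two [20], [21]. That theorem concerns approximating a given flow, while Theorem 1 restricts every path to a stationary point.

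## VII. Conclusion

We have determined the worst-case costs of alternate training in semi-supervised SFL, for exact gradient steps under Assumptions 1–4 and condition (7). The lower bounds hold for every choice of phase lengths and nonnegative learning rates, and one balanced schedule matches them. A better worst-case guarantee in this setting requires a different update rule or further assumptions on the losses.

## Appendix

The symbols $O(\cdot)$, $\gtrsim$ and $\asymp$ hide absolute constants. Derivatives are measured in operator norm.

### A. Proof of Theorem 1

We rescale the instance (3). Let $C_1\ge1$ be the constant of Lemma 1. Fix $r\in[\epsilon,G]$ and put
$$R=\frac{\epsilon L_r^2}{L_\epsilon^2}=\max\Big\{\epsilon,\frac{L_r^2}\rho\Big\}\in[\epsilon,r].$$
Choose a gradient unit $\gamma$ and a length unit $\ell$:
$$\gamma=\max\Big\{\frac{2\epsilon}{c_1\delta_0},\frac R{1000C_1}\Big\}\asymp R,\qquad \ell=\frac{C_3\gamma}{L_r},\qquad C_3=\frac{2000C_1^2}{c_1}.$$
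Then set
$$\delta=\frac{2\epsilon}{c_1\gamma},\qquad g=\frac G{C_1\gamma},\qquad \nu=\frac\zeta{C_1\gamma},\qquad T=\Big\lfloor\frac\Delta{C_1\gamma\ell\delta}\Big\rfloor .$$

We first check (1). Clearly $\delta\le\delta_0$ and $\nu\le g$. For large $C$, the bounds $R\le G$ and $\epsilon\le G/C$ give $g\ge1000$. The quantity inside the floor is of order $\Delta L_\epsilon^2/(\epsilon^2L_r)$, so (7) gives $T\ge2$ for large $C$. Finally,
$$\frac{\delta^2T}{g^2}\le\frac{2C_1}{c_1C_3}\cdot\frac{\Delta L_r\epsilon}{\gamma G^2}\le\frac{\Delta L_\epsilon^2}{L_rG^2}\le\frac{\Delta L_\epsilon}{G^2}\le1 .$$

Replace each loss $f$ in (3) by $w\mapsto\gamma\ell f(w/\ell)$. By Lemma 1, the new losses have the following bounds:

- Their gradients are at most $C_1g\gamma=G$.
- Their bottom-model heterogeneity is at most $C_1\nu\gamma=\zeta$.
- The initial gap is at most $C_1\delta T\gamma\ell\le\Delta$.
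- Their second derivatives, and those of $F$, are at most $C_1\gamma/\ell\le L$.
- Their third derivatives are at most $C_1L_r^2/(C_3^2\gamma)\le L_r^2/R\le\rho$.

Hence Assumptions 1–4 hold.

By Lemma 2, $\|\nabla F\|\ge\gamma c_1\delta=2\epsilon$ on the subspace $z_T=0$. An $\epsilon$-successful run must therefore contain a model with $z_T\ne0$. Dividing its models by $\ell$ gives a run on (3) with learning rates $\eta\gamma/\ell$, so Lemma 5 applies. Since $T/\delta^2\asymp\Delta L_r\gamma/\epsilon^3$ and $\sqrt\delta\asymp L_\epsilon/L_r$, we obtain
$$\min\{n_s,n_u\}\gtrsim\frac{GL_r\Delta}{\epsilon^3},\qquad H\gtrsim\frac{(GL_\epsilon+\kappa\zeta L_r)\Delta}{\epsilon^3}.$$

For (a), take $r=G$. For (b), take $r=\max\{\zeta,\epsilon\}$. If $\zeta\ge\epsilon$, then $\gamma\asymp R\le\zeta$, so $\nu\gtrsim1$ and $\kappa\gtrsim1$. If $\zeta<\epsilon$, then $\zeta L_\zeta\le GL_\epsilon$. The claimed bound follows in both cases. ∎

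### B. Proof of Theorem 2

Put $a=K\eta=c_2\epsilon/\Lambda_K$, so that $a\le c_2\epsilon/(GL_\epsilon)$. Since $L_r/r$ is nonincreasing in $r$, we have $aL_G\le c_2$. Let $w,w'$ be consecutive checkpoints with $\|\nabla F(w)\|>\epsilon$.

If $L_\epsilon=L$, then $aGL_G\le c_2\epsilon$, and we use (11) of Lemma 6. Otherwise $L_\epsilon^2=\rho\epsilon$. In that case
$$\rho a^2G^2\le c_2^2\epsilon,\qquad a\big(GL_G/K+\zeta L_\zeta\big)\le c_2\epsilon,$$
and we use (12). For a sufficiently small $c_2\le1/16$, both cases give
$$\|w'-w+a\nabla F(w)\|\le\tfrac a4\|\nabla F(w)\| .$$

As $F$ is $4L_G$-smooth,
$$F(w')\le F(w)-\Big(\frac34-\frac{25}{8}aL_G\Big)a\|\nabla F(w)\|^2\le F(w)-\frac{a\epsilon^2}2 .$$
Starting from $w^0$, this can happen at most $2\Delta/(a\epsilon^2)$ times in succession. The checkpoint reached after $h$ transitions lies in round $h+1$, which proves the theorem. ∎

### C. Key Lemmas

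Lemmas 1–5 concern the normalized instance (3) under (1).

**Lemma 1** (Regularity). *We have $\delta(1+|D_V|)\le\lambda/2$ and $1\le\beta\le79$ everywhere, and $D_V=0$ when $V\le0$. Moreover, there is an absolute constant $C_1\ge1$ such that:*

- *the gradients of $f_s$ and $f_{u,i}$ are bounded by $C_1g$;*
- *their second and third derivatives, and those of $F$, are bounded by $C_1$;*
- *$|\partial_v(f_{u,i}-f_u)|\le C_1\nu$ and $F(0)-\inf F\le C_1\delta T$.*

*Proof:* At any point, at most one product $\Gamma_jd_j$ has a nonzero value or derivative. Indeed, $d_k$ vanishes with all its derivatives when $z_k\ge2$. If $j$ is the first index with $z_j<2$, then $\Gamma_k$ vanishes in a neighborhood for every $k>j$.

Since $0\le\Gamma_j\le1$, this proves the bound on $D_V$. The bounds on $\beta$ then follow from (2) and (4). The functions $p_j,o_j$ are constant for $V\le0$, so $D_V=0$ there.

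Next we bound the derivatives of $\Gamma_j$ independently of $T$. Write $\Sigma=\sum_{k<j}\sigma(3-z_k)$. Where $\Sigma\ge1$, all derivatives of $\Gamma_j$ vanish. A nonnegative function with bounded second derivative satisfies $(\sigma')^2\le2\|\sigma''\|_\infty\sigma$. Hence $\|\nabla\Sigma\|^2=O(\Sigma)=O(1)$ where $\Sigma<1$.

The second and third derivatives of $\Sigma$ and of $\sum_kQ(z_k)$ are diagonal tensors with bounded entries, so their operator norms are $O(1)$. By the chain and product rules, $D$ has second and third derivatives $O(1)$ and gradient $O(\sqrt T)$.

The functions $\tau$ and $m$ are bounded, as are the derivatives of orders one to three of $\tau,m,\phi,S$ and $V$. The losses therefore have second and third derivatives $O(1)$, and gradients $O(g+\nu+\delta\sqrt T)=O(g)$. Also $|\partial_v(f_{u,i}-f_u)|\le\nu+18\kappa\le2\nu$.

For the gap, note that $6\phi-2\tau^2\ge0$, because it vanishes at $0$ and its derivative $\tau(6-4\tau')$ has the sign of $x$. Since $m\ge-1$ and $D\ge-2$, we get $P\ge-2\delta$. On the other hand, $P(0)\le\delta(3+4AT)$. ∎

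**Lemma 2** (No early stationary point). *If $z_T=0$, then $\|\nabla F\|\ge c_1\delta$.*

*Proof:* It suffices to show $\|\nabla P\|\ge c_1\delta/2$. If $|\tau|\ge\delta$, then $|P_x|\ge\delta$. So assume $|\tau|<\delta$. Then $\phi\le1/4$ and $0\le2\tau^2m'\le4\delta^2\le c_1\delta/2$.

Let $j$ be the first index with $z_j<3$, so that $\Gamma_j=1$. Every $\Gamma_k$ is nondecreasing in $z_j$, and every $d_k$ is nonnegative. Thus
$$\partial_{z_j}D\le AQ'(z_j)-\partial_td_j(V,z_j).$$
If $|z_j|\ge1$, then $Q'(z_j)=-1$ and the right side is at most $-1$. If $|z_j|<1$ and $o_j(V)=1$, it is at most $-\frac14\sigma'((z_j+2)/4)\le-c_1$. In both cases $|\partial_{z_j}P|\ge c_1\delta$.

It remains to treat $|z_j|<1$ and $o_j(V)<1$. Here $D_V=-\partial_Vd_j(V,z_j)$, and we use the formula (4) for $P_y$.

- If $j$ is even, then $V<6$, so $y<7$. Also $D_V\le-\sigma'(V/9)/9\le0$. For $V\ge1$, this gives $P_y\le c_1\delta/2-c_1\delta$. For $V<1$, we have $y+\phi<2$, and so $P_y\le c_1\delta/2-\delta$.
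- If $j$ is odd, then $y\ge V>3$. Hence $P_y\ge3\sigma(y-7)+\delta\sigma'(V/9)/9$. This is at least $c_1\delta$ for $V\le8$, and at least $3$ for $V>8$.

In each case $|P_y|\ge c_1\delta/2$. ∎

A *crossing* is a block of consecutive iterations that starts with $V<4$, ends with $V>5$, and has all intermediate values of $V$ in $[4,5]$. Aggregation does not change $V$.

**Lemma 3** (Repeated crossings). *A run that reaches $z_T\ne0$ contains at least $T/3$ disjoint crossings.*

*Proof:* Suppose $z_k=0$ for all $k\ge j$. For such $k$ we have $Q'(z_k)=0$, and every gate has zero derivative in $z_k$. Moreover $\Gamma_k=0$ for $k>j$. Therefore
$$\partial_{z_k}D=0\quad(k>j),\qquad \partial_{z_j}D=-\tfrac14\sigma'(\tfrac12)\,\Gamma_j\,o_j(V).$$

Let $t_j$ be the first iteration that makes some $z_k$ with $k\ge j$ nonzero. The display shows that $t_1<\dots<t_T$, and that $o_j(V)>0$ at the start of iteration $t_j$. At that moment $V<4$ if $j$ is odd, and $V>5$ if $j$ is even.

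There is thus a crossing between the starts of $t_{2k-1}$ and $t_{2k}$ for each $k\le\lfloor T/2\rfloor$. These crossings are disjoint, and $\lfloor T/2\rfloor\ge T/3$. ∎

For an iteration (6) and a number $\mu>0$, define
$$\xi=|x^+-x|,\qquad B=\phi(x^+)-\phi(x)-\tau(x)(x^+-x)\ge0,\qquad E_\mu=\xi\Big(\mu-\frac{\tau^2}2-\frac q2\Big)-B .$$

**Lemma 4** (One iteration of any length). *For every $\eta\ge0$, the following hold.*

*(i) Supervised iterations move $x$ to the left, and cross-entity iterations move it to the right. In both cases $\eta g/2\le\xi\le2\eta g$.*

*(ii) If $y<0$, then $V^+<1$.*

*(iii) If $y\ge0$, then $g(V^+-V)\le E_\lambda$.*

*(iv) If $\mu\le2\lambda$ and $E_\mu>0$, then $|x|\le2\sqrt\mu$, $\xi\le6\mu$ and $q\le2\mu$.*

*Proof:* (i) By (2) and Lemma 1, $|\omega X-g|\le97\le g/2$.

(ii) Here $V<0$, so $D_V=0$ and
$$Y=m'(\omega\tau+2\tau^2)+q-\delta\sigma(3-y-\phi)\ge-\tfrac18-\delta\ge-\tfrac14 .$$
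If $Y\ge0$, then $V^+\le y^+\le y<0$. If $Y<0$, then $|\tau|<1/2$ or $\phi<3-y$. Either alternative gives $|x|\le4+|y|$. Hence $\phi(x^+)\ge\eta g/2-5-|y|$, and
$$V^+\le y+\frac\eta4-\frac\eta2+\frac{5+|y|}g\le\frac5g<1 .$$

(iii) The definition of $B$ gives the exact identity
$$g(V^+-V)=-\eta g\,(Y-\tau X/g)-B.\tag{8}$$
By (4), (6) and Lemma 1,
$$Y-\frac{\tau X}g\ge\Big[\omega\tau\Big(m'-1-\frac{\tau'm}g\Big)+\tau^2\Big(2m'-\frac\beta g\Big)+3\sigma(y-7)\Big]+q-\frac\lambda2 .$$

For $0\le y\le8$, (2) gives $m'\ge1$ and
$$|m'-1-\tau'm/g|=(1-\tau')m/g\le27\tau^2/g.$$
The bracket is then at least $\tau^2(2-106/g)\ge\tau^2$. For $y>8$, it is at least $-(1+18/g)-79/g+3\ge1\ge\tau^2$.

Substituting in (8) yields $g(V^+-V)\le\eta g(\lambda/2-\tau^2-q)-B$. The claim follows from $\xi/2\le\eta g\le2\xi$.

(iv) Positivity of $E_\mu$ forces $\xi>0$, $\tau^2<2\mu$, $q<2\mu$ and $B/\xi<\mu$. Thus $x^2=\tau^2/(1-\tau^2)\le4\mu$, and in particular $|x|\le1/2$.

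On $[-1,1]$ we have $\phi''\ge1/3$, so $B\ge\xi^2/6$ when $\xi\le1/2$. By convexity, $B/\xi$ is nondecreasing in $\xi$ along either direction from $x$. Hence $B/\xi\ge\min\{\xi,1/2\}/6$ for all $\xi>0$. Since $\mu<1/12$, it follows that $\xi\le6\mu$. ∎

**Lemma 5** (Cost of the crossings). *A run that reaches $z_T\ne0$ satisfies*
$$\min\{n_s,n_u\}\gtrsim\frac{Tg}{\delta^2},\qquad H\gtrsim\frac T{\delta^2}\big(g\sqrt\delta+\kappa\nu\big).$$

*Proof:* Fix the crossings given by Lemma 3. Each of their iterations starts with $V\le5$ and ends with $V^+\ge4$. By Lemma 4(ii) it starts with $y\ge0$, so Lemma 4(iii) applies.

Call such an iteration *productive* if $E_{2\lambda}>0$. By Lemma 4(iv), a productive iteration has
$$|x|\le3\sqrt\lambda,\qquad \xi\le12\lambda,\qquad q\le4\lambda .\tag{9}$$

*Both kinds of iteration must be productive.* Let $J(x)$ be the projection of $x$ onto $[-1,1]$, and put $\bar\xi=|J(x^+)-J(x)|\le\xi$. Every iteration of a crossing satisfies
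$$g(V^+-V)\le E_{2\lambda}-\lambda\bar\xi\qquad\text{and}\qquad g(V^+-V)\le\lambda\bar\xi .$$
The first inequality holds because $E_\lambda=E_{2\lambda}-\lambda\xi$. The second is immediate if $E_\lambda\le0$. Otherwise Lemma 4(iv) places $x$ and $x^+$ in $[-1,1]$, so $E_\lambda\le\lambda\xi=\lambda\bar\xi$.

Fix one crossing and one kind of iteration. Apply the first inequality to that kind and the second to the other kind. The two kinds move $J(x)$ in opposite directions, so their sums of $\bar\xi$ differ by at most $2$. As $V$ rises by more than $1$ and $E_{2\lambda}\le2\lambda\xi$,
$$g\le2\lambda+2\lambda\sum\xi ,$$
where the sum is over the productive iterations of the chosen kind. That sum is therefore at least $g/(4\lambda)$. Adding over the crossings, we get for each kind
$$\sum_{\text{productive}}\xi\ \ge\ \frac{Tg}{12\lambda}.\tag{10}$$
Together with $\xi\le12\lambda$, this gives $\min\{n_s,n_u\}\ge Tg/(144\lambda^2)$.

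*Each phase passes the axis once.* Within a cross-entity phase, $x$ is nondecreasing. By (9), its productive iterations traverse nonoverlapping subintervals of $[-3\sqrt\lambda,\,3\sqrt\lambda+12\lambda]$. Their total length is at most $9\sqrt\lambda$. Hence (10) gives
$$H\ge\frac{Tg}{108\lambda^{3/2}}.$$

*Client drift ends the productive part of a phase.* Suppose $\kappa\ge16\lambda$. A productive iteration has $0\le y=V+\phi/g\le8$, so $m'\ge1$ and $q\ge\kappa\tau(Z)/2$. By (9), $\tau(Z)\le8\lambda/\kappa\le1/2$, and therefore $Z\le16\lambda/\kappa$.

Apply this at the last productive iteration of a cross-entity phase. By (5) and Lemma 4(i), all earlier iterations of that phase have total length at most $4gZ/\nu$. Since $\kappa\nu\le g$, the productive iterations of the phase have total length at most
$$\frac{64g\lambda}{\kappa\nu}+12\lambda\le\frac{76g\lambda}{\kappa\nu}.$$
Now (10) gives $H\ge T\kappa\nu/(912\lambda^2)$.

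If instead $\kappa<16\lambda$, then $\kappa<1/40$ and so $\nu=40\kappa$. In that case $\kappa\nu\le10240\lambda^2\le g\sqrt\lambda$, and the same inequality follows from the previous bound on $H$. Since $\lambda\asymp\delta$, the lemma is proved. ∎

**Lemma 6** (One balanced round). *Under Assumptions 1–4, each of $f_s,f_{u,i}$ is $2L_G$-smooth. Let $w,w'$ be consecutive checkpoints of the balanced schedule, and let $a=K\eta$. Then*
$$\|w'-w+a\nabla F(w)\|=O(a^2GL_G).\tag{11}$$
*If $\rho<\infty$, then also*
$$\|w'-w+a\nabla F(w)\|=O\Big(a^2\Big[L_G\|\nabla F(w)\|+\frac{GL_G}K+\zeta L_\zeta+\rho aG^2\Big]\Big).\tag{12}$$

*Proof:* We start with Landau's inequality. Suppose a map $\Psi$ has norm at most $r$ and a $\rho'$-Lipschitz Jacobian. Taylor's formula bounds its Jacobian by $2r/t+\rho't/2$ for every $t>0$, and hence by $2\sqrt{r\rho'}$. Applied to the gradients, this proves $2L_G$-smoothness. For $\rho=\infty$ that claim is immediate.

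Let $\Pi$ be the orthogonal projection onto the bottom coordinates. For finite $\rho$, applying the inequality to $\Psi=\Pi\nabla(f_{u,i}-f_u)$ gives
$$\|\Pi\nabla^2(f_{u,i}-f_u)\|\le\min\{2L,2\sqrt{2\rho\zeta}\}\le3L_\zeta.\tag{13}$$

Between $w$ and $w'$ there are $K$ iterations of each kind, and each moves any model by at most $2\eta G$. All models therefore stay within $4aG$ of $w$. Let $b_s,b_i,b_u$ be the gradients of $f_s,f_{u,i},f_u$ at $w$. Consider the *frozen run*, which uses these vectors in place of the actual gradients. Every actual gradient differs from its frozen value by $O(aGL_G)$, so corresponding models differ by $O(a^2GL_G)$. The frozen run ends at $w-a\nabla F(w)$, which proves (11).

For (12), put $a_1=\eta\lceil K/2\rceil$, $a_2=a-a_1$ and $e_i=\Pi(b_i-b_u)$. Then $\sum_ie_i=0$ and $\|e_i\|\le\zeta$. For $k=0,\dots,K-1$, the frozen run visits the following points:

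- Supervised iteration $k$ starts at $w-k\eta b_s$, with an additional $-ab_u$ if it follows the cross-entity phase.
- Cross-entity iteration $k$ of client $i$ starts at $w-a_1b_s-k\eta(b_u+e_i)$.

Let $M_s,M_i,M_u$ be the Hessians at $w$. Expand each actual gradient to first order about $w$, and replace its argument by the frozen point. The error per gradient is $O(\rho a^2G^2+a^2GL_G^2)$. This is $O(\rho a^2G^2)$, because $L_G^2\le\rho G$.

After aggregation, $w'-w$ equals $-\eta$ times the sum of the supervised gradients and the client-averaged gradients. Therefore
$$\begin{aligned}
w'-w+a\nabla F(w)={}&\frac{a(a-\eta)}2\Big(M_sb_s+M_ub_u+\frac1N\sum_iM_ie_i\Big)\\
&+aa_1M_ub_s+aa_2M_sb_u+O(\rho a^3G^2).
\end{aligned}$$

Both $a_1$ and $a_2$ are within $\eta/2$ of $a/2$. The four terms containing $b_s$ or $b_u$ thus sum to
$$\frac{a^2}2(M_s+M_u)\nabla F(w)+O(a\eta GL_G).$$
For the remaining term, $\sum_iM_ie_i=\sum_i(M_i-M_u)\Pi e_i$. By (13) and the symmetry of the Hessians, its norm is at most $3N\zeta L_\zeta$. Substituting $\eta=a/K$ proves (12). ∎
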